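# Sparsity of Regularized FOCUSS Under a Varying Regularization Parameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—With a fixed regularization parameter, the stable fixed points of regularized FOCUSS have at most $m$ nonzero entries, where $m$ is the number of measurements. In practice the parameter changes at every iteration. We ask how many columns can then survive. For every diversity exponent $p\le1$ and every locally Lipschitz parameter rule, an exponentially attracting cycle of period $T$ has at most $T(m-1)+1$ nonzero entries. For $p\neq0$ and $m\ge 2T$, this is sharp to within $2(T-1)^2$.**

**No bound in terms of $m$ alone holds. For $p\ne0$, alternating between any two distinct parameter values keeps arbitrarily many columns active on suitable problems with six measurements. The linear-scale L-curve rule and the modified L-curve rule do so with seven. For $p=0$, the bound $m$ still fails for alternation and for the L-curve rule. Each example holds on an open set of problems and starting points.**

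***Index Terms*—Competitive exclusion, FOCUSS, L-curve, limit cycles, regularization, reweighted least squares, subset selection.**

## I. Introduction

FOCUSS selects columns of an $m\times n$ dictionary by solving a sequence of reweighted least squares problems [2], [3]. Rao, Engan, Cotter, Palmer, and Kreutz-Delgado [1] studied its regularized form. For a fixed regularization parameter $\lambda$, they found a descent function and showed that stable fixed points use at most $m$ columns. They then proposed choosing a new $\lambda$ at each iteration, in particular by a modified L-curve method. Their sparsity theorem does not cover this use of the algorithm.

Later analyses treat the noiseless iteration [4], or smoothed iterations with a fixed constraint or penalty [5], [6]. The failure examples in [7] concern the update of the smoothing parameter. Updating $\lambda$ inside the iteration is now common [8], but a recent account describes the convergence of such schemes as not well understood [9]. We know of no result on the number of columns that survive when $\lambda$ does not settle.

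One might expect an oscillating parameter to move the coefficients while still eliminating all but $m$ columns. We prove the following.

1. An attracting $T$-cycle uses at most $T(m-1)+1$ columns under any locally Lipschitz rule (Theorem 1). For $p\ne0$ and $m\ge2T$, some schedule and problem come within $2(T-1)^2$ of this bound (Theorem 2).
2. For every $p\le1$, a suitable periodic schedule keeps any number of unit-norm columns active with three measurements (Theorem 3).
3. For $p\neq0$, the schedule need not be designed. Any two alternating values, however close, admit arbitrarily many survivors with $m=6$. The L-curve and modified L-curve rules of [1] admit arbitrarily many with $m=7$ (Theorem 4, the main result).
4. With unit-norm columns, the number of survivors can exceed $m$ by any amount, if $m$ is large enough. This holds for alternation with any $p\le 1$, and for the L-curve rule with $p=0$ (Theorem 5).

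The question has a counterpart in ecology. At a stable equilibrium, species cannot outnumber the factors that limit them [11]. Armstrong and McGehee showed that, away from equilibrium, any number of species can coexist on four resources [12]. Our upper bound borrows two ideas from that literature: combining logarithms of abundances [11], and counting each phase of a cycle as a separate set of factors [13]. The constructions are different, because the FOCUSS update and the L-curve rule are prescribed and only the dictionary and data can be chosen.

Section II defines the iteration and the parameter rules. Section III proves the upper bound, and Section IV shows that it is nearly attained. Section V treats three measurements. Section VI treats alternation and the L-curve rules, and Section VII concludes.

## II. Regularized FOCUSS With a Varying Parameter

### A. The Iteration

Throughout, $p\le1$ and $\alpha=2-p\ge1$. A *problem* is a real $m\times n$ matrix $A$, with columns $a_i$, and a vector $b$. Put $D(x)=\operatorname{diag}(|x[i]|^\alpha)$. The algorithm of [1] is $x_{k+1}=F(A,b,\lambda_k;x_k)$, where

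$$F(A,b,\lambda;x)=D(x)A^T\big(AD(x)A^T+\lambda I\big)^{-1}b. \tag{1}$$

Zero entries remain zero. If $x$ has none, then $x'=F(A,b,\lambda;x)$ is the unique minimizer of

$$Q(x')=\|Ax'-b\|^2+\lambda\sum_i\frac{x'[i]^2}{|x[i]|^\alpha}, \tag{2}$$

and is determined by

$$\lambda\,x'[i]/|x[i]|^\alpha=a_i^T(b-Ax'). \tag{3}$$

If $A$ also has full row rank, (1) extends smoothly to $\lambda=0$. This *noiseless step* minimizes the sum in (2) subject to $Ax'=b$. For nonzero scalars $\omega,\omega'$,

$$F(A,\omega'b,\lambda;\omega x)=\omega'F(A,b,\lambda/|\omega|^\alpha;x). \tag{4}$$

### B. Rules for Choosing $\lambda$

Let $X(\lambda)$ be the squared residual and $Y(\lambda)$ the sum in (2), both at the minimizer. We consider four rules. The last three are from [1].

- A *schedule* is a prescribed periodic sequence of positive numbers.
- The *discrepancy rule* chooses $\lambda>0$ to give a prescribed residual norm.
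- The *L-curve rule* chooses the *corner*, the point of maximum curvature of $(X(\lambda),Y(\lambda))$ in the linear scale.
- The *modified L-curve rule* uses the corner if its residual norm lies in a target interval $[r_{\min},r_{\max}]$. Otherwise it moves $\lambda$ until the violated target is met.

The curve is known to be convex [10]. We also need its corner to be unique and smooth. Write $V(\lambda)=\min Q$, $G=AD(x)A^T$, and

$$\mathcal LV=(1+\lambda^2)V'''+3\lambda V''.$$

*Lemma 1:* Suppose $Gb\ne0$, which is equivalent to $F\neq0$. The corner is the only positive root of $\mathcal LV$, and $(\mathcal LV)'<0$ there. Hence it depends smoothly on $(G,b)$.

*Proof:* Let $s_j$ be the eigenvalues of $G$, and let $\beta_j$ be the coordinates of $b$ in an orthonormal eigenbasis. Then $V=\sum_j\beta_j^2\lambda/(s_j+\lambda)$, $Y=V'$, and $X=V-\lambda V'$. With $\lambda=\tan\theta$, the radius of curvature is

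$$-(1+\lambda^2)^{3/2}V''=2\sum_j\beta_j^2s_j\,h_j(\theta)^{-3},\qquad h_j=s_j\cos\theta+\sin\theta.$$

Since $h_j''=-h_j$, we have $(h_j^{-3})''=12h_j^{-5}h_j'^2+3h_j^{-3}>0$. Each nonzero term is decreasing at $\theta=0$ and increasing at $\theta=\pi/2$. The radius therefore has exactly one critical point, a nondegenerate minimum. Its derivative in $\lambda$ is $-(1+\lambda^2)^{1/2}\mathcal LV$. □

For $m=1$, the corner is $1/G$. Also $X'=-\lambda V''>0$, so a positive $\lambda$ that gives a prescribed residual is locally smooth in $(G,b)$. Thus the three adaptive rules are locally Lipschitz in $x$ wherever $F\ne0$ and they return a value in $(0,\infty)$.

### C. Cycles

A *$T$-cycle* is a trajectory with $x^*_{k+T}=x^*_k$ and $\lambda_{k+T}=\lambda_k$. The period need not be minimal. All points of a cycle have the same support. The cycle is *attracting* if, for some $C$ and $\rho<1$, all trajectories that start near $x_0^*$ satisfy

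$$\|x_k-x_k^*\|\le C\rho^k\|x_0-x_0^*\|.$$

A *stable full cycle* has no zero entries, its steps are $C^1$ near its points, and the Jacobian of its $T$-step map has spectral radius less than one. Such a cycle is attracting, and along nearby trajectories all $n$ entries stay bounded away from zero. We use the following standard fact repeatedly.

*Lemma 2:* Suppose a $T$-periodic sequence of maps has a stable full cycle. Every sufficiently small $T$-periodic $C^1$ perturbation of the maps near the cycle also has one. It tends to the original cycle as the perturbation tends to zero.

*Proof:* In a suitable norm, the $T$-step map contracts a small closed ball into its interior. This property persists under perturbation. □

In particular, every example below persists under small changes of $(A,b)$. One may therefore assume, as in [1], that any $m$ columns are linearly independent.

## III. An Upper Bound on the Number of Survivors

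*Theorem 1:* Let $\lambda_k>0$ be a function of $x_k$ and of $k \bmod T$ that is Lipschitz near the points of an attracting $T$-cycle. Then the cycle has at most $T(m-1)+1$ nonzero entries.

*Proof:* Let $S\neq\emptyset$ be the support. With $y_k=(AD(x_k)A^T+\lambda_kI)^{-1}b$, the iteration reads

$$x_{k+1}[i]=|x_k[i]|^\alpha\,a_i^Ty_k.$$

In particular, $a_i^Ty_k^*\ne0$ for $i\in S$. Each of the $T$ spaces

$$H_k=\big\{(a_i^Th/a_i^Ty_k^*)_{i\in S}:h\in\mathbb R^m\big\}$$

has dimension at most $m$ and contains the all-ones vector. Their sum has dimension at most $T(m-1)+1$. If $|S|$ is larger, there is a unit vector $\xi\in\mathbb R^S$ orthogonal to all of them.

Start from $x_0[i]=x_0^*[i]e^{\delta\xi[i]}$ on $S$, with zeros elsewhere, and set

$$\Delta_k=\sum_{i\in S}\xi[i]\log|x_k[i]/x_k^*[i]|.$$

Then $\Delta_0=\delta$ and

$$\Delta_{k+1}-\alpha\Delta_k=\sum_{i\in S}\xi[i]\log\Big(1+\frac{a_i^T(y_k-y_k^*)}{a_i^Ty_k^*}\Big).$$

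The linear term on the right vanishes. Since $\|y_k-y_k^*\|=O(\rho^k|\delta|)$, the right side is $O(\rho^{2k}\delta^2)$, uniformly in $k$. Divide by $\alpha^{k+1}$ and sum over $k$, using $\Delta_k\to0$. This gives $\delta=O(\delta^2)$, a contradiction. □

*Corollary 1:* Attracting fixed points of the three adaptive rules have at most $m$ nonzero entries. For the discrepancy rule, the same holds for all attracting cycles.

*Proof:* The first statement is the case $T=1$. For the second we use the descent argument of [1]. On a cycle all residual norms agree. If $x_{k+1}\ne x_k$, then $Q(x_{k+1})<Q(x_k)$ gives

$$\sum_{i\in S}\big(x_{k+1}[i]^2-x_k[i]^2\big)/|x_k[i]|^\alpha<0.$$

Let $\varphi'(u)=u^{-\alpha/2}$. By concavity of $\varphi$, the sum $\sum_{i\in S}\varphi(x_k[i]^2)$ then strictly decreases. So every cycle is a fixed point. □

## IV. Sharpness of the Bound

### A. Attaching a Block

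Our examples are built by letting one problem, the *host* $(A,b)$, supply time-varying data to a second dictionary $B$. Consider

$$Q_\zeta(x',z')=Q(x')+\zeta^2\Big(\|Bz'-Cx'-d\|^2+\lambda\sum_i\frac{z'[i]^2}{|z[i]|^\alpha}\Big). \tag{5}$$

The *weighted iteration* minimizes (5) at each step. It takes $\lambda$ from a schedule, or as the root of $\mathcal LV$ with $V=\min Q_\zeta$. It can be realized by ordinary FOCUSS in two ways.

*Scaling, for $p\neq0$:* For the problem

$$\tilde A=\begin{pmatrix}A&0\\-\zeta C&\zeta^{1-2/p}B\end{pmatrix},\qquad \tilde b=\begin{pmatrix}b\\ \zeta d\end{pmatrix},$$

with state $(x,\zeta^{2/p}z)$, the cost (2) equals (5).

*Copying, when $M=\zeta^{-2}$ is an integer:* Use unknowns $x^1,\dots,x^M,z$ and the equations $Ax^j=b$ and $Bz-C\bar x=d$, where $\bar x$ is the mean of the copies. The subspace $x^1=\dots=x^M$ is invariant. On it the cost is $MQ_\zeta$, so we obtain the weighted iteration.

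The remaining directions are perturbations of the copies that sum to zero. By symmetry, these do not change $\lambda$, $\bar x'$, or $z'$ to first order. Differentiating (3) shows that the perturbation of each copy is multiplied by

$$\alpha\lambda\big(D(x)A^TA+\lambda I\big)^{-1}\operatorname{diag}(x'[i]/x[i]). \tag{6}$$

This is also the formula for the Jacobian of the host at fixed $\lambda$. We call a cycle *frozen-stable* if it is a stable full cycle for the schedule formed by its own values $\lambda_k$.

*Lemma 3:* Let the host have a stable full $T$-cycle $(x_k,\lambda_k)$ under a schedule or the L-curve rule. Suppose the driven recursion

$$z_{k+1}=F(B,d+Cx_{k+1},\lambda_k;z_k)$$

has a stable full $T$-cycle. Then, for small $\zeta$, the weighted iteration has a stable full $T$-cycle, which tends to $(x_k,z_k)$ as $\zeta\to0$. Its parameters and residual norms tend to those of the host. If the host cycle is frozen-stable, the corresponding cycle of the copied problem is also stable for large $M$.

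*Proof:* Divide the normal equations for $z'$ by $\zeta^2$. The resulting linear system is smooth in $\zeta^2$. At $\zeta=0$ it is nonsingular, and it performs a host step followed by a driven step. Hence $V$ is smooth in $\zeta^2$, and so is the corner, because it is a simple root. At $\zeta=0$ the Jacobian over a period is block triangular with stable diagonal blocks. Lemma 2 applies. The last statement follows from (6) by continuity. □

*Remark 1:* Let $B$ have full row rank, and suppose the noiseless recursion $z_{k+1}=F(B,e_k,0;z_k)$ has a stable full $T$-cycle. By (4) and Lemma 2, so does the recursion with data $Re_k$ and any given $T$-periodic parameters, for large $R$. Its points, divided by $R$, tend to $z_k$. Thus a noiseless block can be attached whenever $e_k$ is an affine function of $x_{k+1}$.

### B. A Block With Many Survivors

In this subsection, products, quotients, and powers of vectors are entrywise.

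*Lemma 4:* For $T,L\ge2$, there are a $(T+L-1)\times TL$ matrix $B$, with full row rank and unit columns, and $T$-periodic data for which the noiseless recursion has a stable full $T$-cycle.

*Proof:* We first choose $g_1,\dots,g_T\in\mathbb R^T$ without zero entries. Let $g_1$ be the all-ones vector. For $1\le t<T$, choose $v_t$ without zero entries in $K_t=\{g_1,\dots,g_t\}^\perp$, and put $g_{t+1}=|g_t|^\alpha/v_t$.

To see that this is possible, assume inductively that all $t\times t$ minors of $[g_1,\dots,g_t]$ are nonzero. Every nonzero vector in their span then has at least $T-t+1$ nonzero entries. So no coordinate vanishes identically on $K_t$. If $t\le T-2$, no two coordinates are proportional on $K_t$ either, and the rational functions $1/v[j]$ are linearly independent there. Each minor of order $t+1$ of $[g_1,\dots,g_{t+1}]$ is a nontrivial combination of these functions. A generic $v_t$ therefore continues the induction.

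Put $g_0=g_T$ and $v_0=|g_0|^\alpha/g_1$. For indices in $\{0,\dots,T-1\}$,

$$g_{s+1}^Tv_t=0\quad(s<t),\qquad g_{t+1}^Tv_t>0. \tag{7}$$

In particular, $v_0,\dots,v_{T-1}$ is a basis.

View $z$ as a $T\times L$ array. Let the rows of $B$ be an orthonormal basis of the arrays of the form $r[j]+f[l]$. The kernel consists of the arrays with zero row and column sums. By symmetry, $B^TB$ has constant diagonal, so a multiple of $B$ has unit columns.

Set $z_t[j,l]=g_t[j]$, and use the data $e_t=Bz_{t+1}$. This is a trajectory, because $z_{t+1}/|z_t|^\alpha$ lies in the row space of $B$.

Perturb $z_t$ to $z_t(1+E)$. To first order, the output is $z_{t+1}(1+E')$, where

$$E'[j,l]=\alpha E[j,l]+v_t[j]\,(r[j]+f[l]),\qquad \sum_l f[l]=0,$$

and $z_{t+1}E'$ has zero row and column sums. Hence $E'$ always has zero row sums. If $E$ has them too, then $r=0$, and each column of $E$ is multiplied by $\alpha P_t$, where

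$$P_t=I-\frac{v_tg_{t+1}^T}{g_{t+1}^Tv_t}.$$

By (7), $P_sv_t=v_t$ for $s<t$, and $P_tv_t=0$. Thus $P_{T-1}\cdots P_0=0$, and the Jacobian over a period is nilpotent. □

*Theorem 2:* Let $p\ne0$, $T\ge2$, and $m\ge2T$. Some $T$-periodic schedule has a stable full $T$-cycle on a problem with $m$ rows and $T(m-1)+1-2(T-1)^2$ columns.

*Proof:* Take the host $A=\operatorname{diag}(R^{j-1/2})_{j=1}^{T-1}$, $b=A\mathbf 1$. Its step is

$$x'[j]=\frac{R^{2j-1}|x[j]|^\alpha}{R^{2j-1}|x[j]|^\alpha+\lambda}.$$

Let $\lambda_t=R^{2t}$ for $1\le t<T$, and provisionally let $\lambda_0=0$. Step $0$ sends every point without zero entries to $\mathbf 1$, so there is a stable full $T$-cycle.

As $R\to\infty$, the entry $x_{t+1}[j]$ tends to $1$ for $j>t$ and to $0$ for $j\le t$. Hence the $T$ points of the cycle are affinely independent for large $R$. Stability and independence persist for small $\lambda_0>0$.

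Any $T$-periodic data are now an affine function of the host state. Attach the block of Lemma 4, with $L=m-2T+2$, by scaling. The result has $m$ rows and $T-1+TL$ columns, which is the stated number. □

## V. Any Number of Survivors With Three Measurements

The next construction alternates two kinds of step. The first resets the dominant coefficient, which erases its perturbation. The second makes the residual almost orthogonal to that column, so that the next column becomes dominant. The freedom in the schedule will be needed in Section VI.

*Theorem 3:* Let $p\le1$ and $N\ge2$. Let $\sigma_1,\dots,\sigma_N$ be positive, and let $\tau_1,\dots,\tau_N$ be positive and distinct. There are $\Lambda,\Lambda'>0$ and a $3\times(N+1)$ problem with unit columns on which the schedule

$$\Lambda\sigma_1,\ \Lambda'\tau_1,\ \dots,\ \Lambda\sigma_N,\ \Lambda'\tau_N$$

has a stable full $2N$-cycle.

*Proof:* We may assume that all $\tau_j<1$. For $c_i\in(0,1)$ to be chosen, put $u_i=(c_i,\sqrt{1-c_i^2})$ and $v=(1,0)$. With $\kappa=\sqrt{1-\varepsilon^2}$, take

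$$a_0=(1,0,0),\qquad a_i=(-\varepsilon,\kappa u_i)\quad(1\le i\le N),\qquad b=(1,\varepsilon^2v).$$

Equations (3) are equivalent to

$$\begin{aligned}
\frac{\lambda x'[0]}{|x[0]|^\alpha}&=1-x'[0]+\varepsilon\sum_{l\ge1}x'[l],\\
\frac{\lambda x'[i]}{|x[i]|^\alpha}&=-\frac{\varepsilon\lambda x'[0]}{|x[0]|^\alpha}+\kappa u_i^T\Big(\varepsilon^2v-\kappa\sum_{l\ge1}u_lx'[l]\Big).
\end{aligned}\tag{8}$$

*Step 1: The limit $\varepsilon\to0$.* Round $j$ consists of a step with $\lambda=\varepsilon^{\alpha(2\alpha+1)}\mu_j$, where $\mu_j>0$ is chosen below, and then a step with $\lambda=\varepsilon\tau_j$. For $i\ge1$, write $x[i]=\varepsilon^{2\alpha+1}z[i]$ between rounds, and $x[i]=\varepsilon^2z[i]$ in the middle of a round.

Divide the second line of (8) by $\varepsilon^2$. The coefficients converge locally in $C^1$ to those of a nonsingular linear system, in which $x'[0]=1$ for every input. The coordinate $x[0]$ therefore contributes only a zero eigenvalue. On $x[0]=1$, the two limiting steps are

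$$\mu_j\,z'[i]/|z[i]|^\alpha=u_i^T\Big(v-\sum_lu_lz'[l]\Big), \tag{9}$$

$$z'[i]=|z[i]|^\alpha(c_i-\tau_j)/\tau_j. \tag{10}$$

By Lemma 2, it suffices to find a stable full cycle of (9) and (10) with $\mu_j$ proportional to $\sigma_j$.

*Step 2: Separating the coefficients.* Put $h_0=0$, $h_1=1$, and $h_k=2+h_{k-1}/\alpha^2$ for $2\le k\le N$. For small $\eta>0$, choose

$$\mu_j=\eta^{2\alpha^2}\sigma_j,\qquad c_j=\tau_j+\eta^{\alpha h_N}.$$

For $i\equiv j+k-1\pmod N$ with $1\le k\le N$, write $z[i]=\eta^{\alpha h_k}w[i]$ at the start of round $j$, and $z[i]=\eta^{h_{k-1}}w[i]$ in its middle.

The power of $\eta$ on the left of (9) is $2\alpha^2+h_{k-1}-\alpha^2h_k$. It equals $\alpha^2$ for $k=1$ and zero otherwise. As $\eta\to0$, system (9) therefore tends to a nonsingular triangular system. With the $u_i$ evaluated at $c_i=\tau_i$, its solution is

$$w'[j]=\tau_j,\qquad w'[i]=\frac{u_i^T(v-\tau_ju_j)}{\sigma_j}\,|w[i]|^\alpha\quad(i\ne j).$$

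The planar vector $v-\tau_ju_j$ is nonzero and orthogonal to $u_j$. Since $u_i$ is not parallel to $u_j$, these coefficients are nonzero. In the coordinates for the start of round $j+1$, step (10) tends to

$$w'[j]=\frac{|w[j]|^\alpha}{\tau_j},\qquad w'[i]=\frac{\tau_i-\tau_j}{\tau_j}\,|w[i]|^\alpha\quad(i\ne j).$$

Both limits hold locally in $C^1$ away from the coordinate hyperplanes.

The limiting steps act on each coordinate separately and never produce a zero. Round $j$ resets coordinate $j$. The composition of all $N$ rounds is thus a constant map, which gives a stable full cycle. By Lemma 2, we may fix a small $\eta$ and then a small $\varepsilon$. □

## VI. Alternation and the L-Curve Rules

We now generate the schedule of Theorem 3 inside the problem. We first produce an oscillation of period two and then lengthen its period. Finally, identity (4) converts the oscillation into an effective regularization parameter.

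### A. Oscillation of Period Two

*Lemma 5:* Let $p\le1$. In each case below there is a stable full 2-cycle with two distinct points.

a) The schedule alternates between distinct $\lambda_0,\lambda_1>0$, with $A=1$ and $b$ large.

b) The L-curve rule is used with $p\ne0$ on a suitable $2\times2$ problem. The two residual norms are positive, and their ratio can be made arbitrarily close to one.

c) The L-curve rule is used with $p=0$ on a suitable square problem. This cycle is also frozen-stable.

*Proof:* For a), the steps in the variable $x/b$ tend to the constant map $1$ as $b\to\infty$. Lemma 2 gives the cycle. If its points were equal, (3) would force $\lambda_0=\lambda_1$.

For b) and c), fix $0<\nu<1$ and take the scalar host $A=\nu^{-1/2}$, $b=\nu^{-1/2}(1+\nu^2)$. Its corner is $\nu/|x|^\alpha$, so its L-curve step is

$$x'=\frac{(1+\nu^2)|x|^{2\alpha}}{|x|^{2\alpha}+\nu^2}.$$

This map fixes $x=1$, where the corner is $\nu$ and the derivative is $2\alpha\nu^2/(1+\nu^2)$.

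In (5), take $B=\nu^{1/2}$, the data $Cx'+d=\nu^{1/2}(\delta+(x'-1)/\varepsilon)$, and $\zeta^2=\kappa\varepsilon^3/\nu$. The constants $\kappa>0$ and $\delta$ are chosen below. Put $\psi=\lambda/(\nu|z|^\alpha+\lambda)$. Minimizing over $z'$ gives

$$z'=(1-\psi)\big(\delta+(x'-1)/\varepsilon\big),$$

$$V(\lambda)=\min_{x'}\big\{Q(x')+\kappa\varepsilon\psi\,(x'-1+\varepsilon\delta)^2\big\}. \tag{11}$$

By Lemma 1 and the implicit function theorem, the corner and the resulting output $x'=\Phi(x,z,\varepsilon)$ are smooth through $\varepsilon=0$.

We compute $\partial_\varepsilon\Phi(1,z,0)$. At $x=1$ and $\varepsilon=0$, the minimizer in (11) is $1+g(\lambda)$, where

$$g(\lambda)=\frac{1+\nu^2}{1+\nu\lambda}-1,\qquad g(\nu)=0,\qquad g'(\nu)<0,\qquad \frac{g''(\nu)}{g'(\nu)}=-\frac{2\nu}{1+\nu^2}.$$

The envelope theorem gives $\partial_\varepsilon V=\kappa\psi g^2$. At $\lambda=\nu$ we have $(\psi g^2)''=2\psi g'^2$, $(\psi g^2)'''=6\psi'g'^2+6\psi g'g''$, and $\psi'=\psi(1-\psi)/\nu$. Hence

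$$\mathcal L(\psi g^2)(\nu)=\frac{6g'(\nu)^2}{\nu}\,\psi\big[1-(1+\nu^2)\psi\big],\qquad \psi=\frac1{1+|z|^\alpha}.$$

The corner moves at the rate $-\kappa\mathcal L(\psi g^2)/(\mathcal LV)'$. At fixed $\lambda=\nu$, the minimizer in (11) moves only by $O(\varepsilon^2)$. Multiplying the rate by $g'(\nu)$ therefore gives

$$\partial_\varepsilon\Phi(1,z,0)=-c\,\psi\big[1-(1+\nu^2)\psi\big].$$

Here $c/\kappa$ is positive and depends only on $\nu$, so every $c>0$ is available.

Put $x=1+\varepsilon\chi$. As $\varepsilon\to0$, the weighted iteration converges locally in $C^1$ to

$$\chi'=\frac{2\alpha\nu^2}{1+\nu^2}\chi-c\,\psi\big[1-(1+\nu^2)\psi\big],\qquad z'=(1-\psi)(\delta+\chi').$$

As $\nu\to0$ with $c$ and $\delta$ fixed, the dependence on $\chi$ disappears, leaving

$$z'=(1-\psi)\big(\delta-c\psi(1-\psi)\big). \tag{12}$$

We choose $\delta$ as follows, writing $u=|z|$.

- If $p\ne0$, take $\delta=c/4$. Then $z'=ch(u)$ with $h=(1-\psi)(\psi-\frac12)^2$. This function has a critical point at $u_0=5^{-1/\alpha}$ and vanishes at $u=1$.
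- If $p=0$, take $\delta=0$. Then $z'=-ch(u)$ with $h=u^4/(1+u^2)^3$. This function has a critical point at $u_0=\sqrt2$, and $uh(u)\to0$ as $u\to\infty$.

In both cases, $uh(u)$ has positive derivative at $u_0$ and later falls below $u_0h(u_0)$. So some $u_1>u_0$ satisfies $u_1h(u_1)=u_0h(u_0)$. With $c=u_1/h(u_0)$, the map $ch$ exchanges $u_0$ and $u_1$. The resulting 2-cycle of (12) has multiplier zero. By Lemma 2, we may fix a small $\nu$ and then take any sufficiently small $\varepsilon$.

For b), realize the weighted iteration by scaling. Both residual norms tend to $\nu^{3/2}$ as $\varepsilon\to0$.

For c), choose $\varepsilon$ so that $\zeta^{-2}$ is an integer, and use copying. The factor (6) tends to $2\nu^2/(1+\nu^2)<1$, so the zero-sum directions are stable, whether or not $\lambda$ is frozen.

It remains to freeze $\lambda$ in the coordinates $(\chi,z)$. On the cycle, (11) gives $\partial x'/\partial z=O(\varepsilon^2)$, so $\partial\chi'/\partial z\to0$. The limiting Jacobians are triangular, with diagonal entries $2\nu^2/(1+\nu^2)$ and $2\psi z'/z$. Over a period the latter multiply to $4\psi_0\psi_1$, where $\psi_0,\psi_1$ are the values on the cycle. At $\nu=0$ we have $\psi_1<\psi_0=1/3$, so this product is less than one for small $\nu$. □

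### B. Lengthening the Period

*Lemma 6:* Let $p\ne0$ and let $N$ be prime. There are a $2\times3$ matrix $B$ of rank two and 2-periodic data for which the noiseless recursion has a stable full $2N$-cycle. Its values $|z_k[3]|$ at the $N$ odd times are distinct.

*Proof:* For $\theta>0$, let

$$\xi=(-1,1,2),\qquad \tilde\xi=(1,2,-\theta),\qquad \mu=\big(1,\ \tfrac32,\ 2^{\alpha+2}/\theta\big).$$

Let the kernel of $B$ be spanned by $(\mu_i^{1/p})_{i}$. Choose the data so that the feasible line is $z[i]=\mu_i^{1/p}(s-\xi_i)$ at even times and $z[i]=\mu_i^{1/p}(s-\tilde\xi_i)$ at odd times. In the coordinate $s$, the two noiseless steps are

$$f(s)=\frac{\sum_i\mu_i|s-\xi_i|^{-\alpha}\tilde\xi_i}{\sum_i\mu_i|s-\xi_i|^{-\alpha}},\qquad \tilde f(s)=\frac{\sum_i\mu_i|s-\tilde\xi_i|^{-\alpha}\xi_i}{\sum_i\mu_i|s-\tilde\xi_i|^{-\alpha}}.$$

These are Shepard interpolants [14]. They extend continuously in $(s,\theta)$ by $f(\xi_i)=\tilde\xi_i$ and $\tilde f(\tilde\xi_i)=\xi_i$. Thus $H=\tilde f\circ f$ fixes every node $\xi_i$.

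At $s=0$, the numerator of $f$ equals $1+3-4=0$, and its derivative equals $\alpha(-1+3-2)=0$. Hence $f(0)=f'(0)=0$ for all $\theta$, and

$$H(0)=\frac{-1+3\cdot2^{-\alpha-1}+2^{\alpha+3}\theta^{-\alpha-1}}{1+3\cdot2^{-\alpha-1}+2^{\alpha+2}\theta^{-\alpha-1}}.$$

As $\theta$ increases, this decreases strictly from $2$ to a negative limit. Let it equal $1$ at $\theta_0$ and $0$ at $\theta_2$. Between these values, $f(H(0))$ passes from $2$ to $0$. So it equals $1=\tilde\xi_1$ at some $\theta_1\in(\theta_0,\theta_2)$.

It follows that $H^N(0)=1$ at $\theta_0$ and $H^N(0)=-1$ at $\theta_1$. At some intermediate $\theta$, therefore, $H^N(0)=0$ and $H(0)>0$. Since $N$ is prime, $0$ has least period $N$.

This orbit never meets a node, since it would then stay on nodes and never return to $0$. The cycle is thus full. Each step maps into a line and $f'(0)=0$, so the cycle is stable. The odd-time values of $s$ are distinct, and as weighted means they exceed $\tilde\xi_3=-\theta$. This proves the last claim. □

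### C. Main Results

*Theorem 4:* Let $p\le1$, $p\ne0$, and let $N$ be any prime.

a) For any distinct $\lambda_0,\lambda_1>0$, the alternating schedule has a stable full $2N$-cycle on a nonempty open set of $6\times(N+5)$ problems.

b) For any $0<r_{\min}<r_{\max}$, the L-curve rule and the modified L-curve rule share a stable full $2N$-cycle on a nonempty open set of $7\times(N+6)$ problems.

*Proof:* Take the host from Lemma 5a) or 5b), and denote its parameter values by $\lambda_0,\lambda_1$. In case b), make the ratio of the larger residual norm to the smaller less than $r_{\max}/r_{\min}$.

Let $z_k$ be the cycle of Lemma 6, with data $e_k$. Apply Theorem 3 with

$$\sigma_j=|z_{2j-2}[3]|^{-\alpha},\qquad \tau_j=|z_{2j-1}[3]|^{-\alpha}.$$

This gives a $3\times(N+1)$ problem $(A^\circ,b^\circ)$ and constants $\Lambda,\Lambda'$. Define a positive 2-periodic sequence by $\gamma_0^\alpha=\lambda_0/\Lambda$ and $\gamma_1^\alpha=\lambda_1/\Lambda'$. Put $\omega_k=\gamma_kz_k[3]$.

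Then $\lambda_k/|\omega_k|^\alpha$ is exactly the schedule of Theorem 3. By (4), the recursion

$$w_{k+1}=F(A^\circ,\omega_{k+1}b^\circ,\lambda_k;w_k) \tag{13}$$

has a stable full $2N$-cycle.

Also by (4), $\gamma_kz_k$ is a stable full noiseless cycle for the data $\gamma_{k+1}e_k$. These data are 2-periodic and the two host points are distinct, so the data are an affine function of the host state. Attach this block by Remark 1 and Lemma 3, using scaling.

On the enlarged cycle, the parameters are as close as we wish to $\lambda_k$. A fixed multiple of the last coordinate is as close as we wish to $\omega_k$. By Lemma 2, (13) still has a stable full cycle when driven by these two sequences. Attach (13) by a second use of Lemma 3.

We have added $2+3$ rows and $3+(N+1)$ columns to the host. This proves the existence claims for alternation and for the L-curve rule.

In case b), both attachments change the residual norms arbitrarily little. The substitution

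$$(A,b,x)\mapsto(t^{1-2/p}A,\ tb,\ t^{2/p}x)$$

multiplies (2) by $t^2$. It therefore preserves the corners and the dynamics, and it multiplies residual norms by $t$. Choose $t>0$ so that all residual norms on the cycle lie strictly between the targets. Near the cycle, the modified rule then coincides with the L-curve rule. Openness follows from Lemma 2. □

The case $p=1$ is included, although the cost function for each fixed $\lambda$ is then convex. The proof uses columns of very different lengths. The next theorem shows that the bound $m$ also fails without them, and that it fails at $p=0$.

*Theorem 5:* Use either any two distinct alternating positive values with any $p\le1$, or the L-curve rule with $p=0$. For every integer $E\ge1$, there are $m$ and an $m\times(m+E)$ problem with unit columns that has a stable full 2-cycle.

*Proof:* Take the square, frozen-stable host of Lemma 5a) or 5c). Attach the block of Lemma 4, with $T=2$ and $L=E+1$, by Remark 1 and copying. The number of columns exceeds the number of rows by $2L-(L+1)=E$.

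For $p=0$, rescaling a column and inversely rescaling its coefficient leaves (2) unchanged. The columns can therefore be normalized.

For alternation, the columns of $B$ already have unit length. Each host column has an entry $1$ in its own row and the entries $-C/M$ in the rows of $B$. Replace that $1$ by $(1-\|C\|^2/M^2)^{1/2}$. This change tends to zero as $M\to\infty$, so the proof of Lemma 3 still applies. □

## VII. Conclusion

When the regularization parameter varies, the sparsity of an attracting cycle of FOCUSS is controlled by the product of its period and the number of measurements. Attracting fixed points remain $m$-sparse, and the discrepancy rule has no other cycles. For $p\neq0$, alternation and both L-curve rules admit attracting cycles of unbounded support with a fixed number of measurements.

These are worst-case, local results for the iteration without pruning. The cycles attract open sets of starting points, but we do not show that these sets contain the minimum-norm initialization. Some surviving coefficients are very small, and we make no claim about how often such cycles occur for random dictionaries.

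For $p=0$, Theorem 3 gives unbounded support under a designed schedule, and Theorem 5 breaks the bound $m$ under alternation and the L-curve rule. Whether those two rules allow unbounded support at fixed $m$ when $p=0$ remains open.
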